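\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Strong convexity of self-concordant functions on the Dikin ellipsoid,\\ and the exact worst case of inexact Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Klerk, Glineur and Taylor [\emph{SIAM J.\ Optim.}, 30(3):2053--2082, 2020] analyse inexact Newton steps by viewing a self-concordant function as $(1-\delta)^2$-strongly convex and $(1-\delta)^{-2}$-smooth on a Dikin ellipsoid of radius $\delta$. We ask what the true constants are. For two points at distance $r$, one of which is the centre, we prove the usual gradient inequality with the optimal constants $1/(1+r)$ and $1/(1-r)$. This solves several one-step performance estimation problems for inexact Newton methods in closed form, in every dimension. For the ellipsoid as a whole, we show that the classical constant $(1-\delta)^2$ is not sharp for any $\delta$. The true constant is at least $1/100$ for all $\delta\le1$, and zero for all $\delta>1$. In the same way, the pole in the classical bound $\lambda^2/(1-\lambda)^2$ on the decrement after a Newton step can be removed: the new decrement is at most $9$ whenever $\lambda<1$.
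\end{abstract}

\section{Introduction}
We study how smooth and how strongly convex a self-concordant function is, when both properties are measured in the intrinsic inner product at one fixed point.

The question comes from the work of de Klerk, Glineur and Taylor \cite{dKGT}. They observe that, on the intrinsic ball of radius $\delta<1$, a self-concordant function is $\mu$-strongly convex and $L$-smooth with
\begin{equation}\label{eq:old}
\mu=(1-\delta)^2,\qquad L=(1-\delta)^{-2}.
\end{equation}
They then bound the error of inexact Newton steps by means of the gradient inequality
\begin{equation}\label{eq:coco}
(L+\mu)\langle g(y)-g(x),y-x\rangle\ \ge\ \|g(y)-g(x)\|^2+\mu L\|y-x\|^2,
\end{equation}
and note that the resulting bounds are not tight.

The constants \eqref{eq:old} are those of the Hessian estimate of Nesterov and Nemirovski \cite[Theorem 2.1.1]{NN}, which Renegar \cite{Ren} takes as the definition of self-concordance. One might therefore expect that they cannot be improved. This is true for $L$, as the logarithm shows. We will see that it is false for $\mu$, and that $\mu$ does not even tend to zero as $\delta\uparrow1$.

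\subsection*{Related work}
Write $r=\|y-x\|_x$. Integrating the classical Hessian estimate gives \eqref{eq:coco} with $\mu=1-r+r^2/3$ and $L=1/(1-r)$; see \cite[\S5.1]{Nes}. The stronger estimate $H(y)\succeq(1+r)^{-2}H(x)$ is known for self-scaled and hyperbolic barriers \cite{NT,Gul}. Our results need no such structure. Inexact Newton methods for self-concordant functions have also been analysed with majorant functions \cite{FG,FS}.

The closest work is by Hildebrand \cite{Hil}, who finds the worst-case decrement after an exact, possibly damped, Newton step by solving an optimal control problem on the segment between the iterates. The solution is in general only available numerically. Ivanova and Hildebrand \cite{IH} treat the decrease in function value in the same way. Our first proof borrows the idea of following the Hessian along a segment. The function class in \cite{Hil} carries no condition at the boundary of the domain, and its worst-case decrement after a full step is unbounded as $\lambda\uparrow1$ (Example \ref{ex:segment}). For the standard class used in interior point methods, where $f$ tends to infinity at the boundary, we show that it is bounded. This gap resembles the one found by Drori \cite{Dro} between smooth convex functions on open sets and on $\mathbb R^n$.

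Rubbens, Bousselmi, Hendrickx and Glineur \cite{RBHG} give interpolation conditions and exact performance estimates for univariate self-concordant functions. The extremal envelopes in our Lemma \ref{lem:line} are of the kind used there and in \cite[\S2]{Hil}.

\subsection*{Outline and contributions}
After the preliminaries in Section \ref{sec:prelim}, we prove the following.
\begin{enumerate}
\item Inequality \eqref{eq:coco} holds in the intrinsic inner product at $x$ with $\mu=1/(1+r)$ and $L=1/(1-r)$, and both constants are optimal (Section \ref{sec:grad}).
\item A self-concordant function is strongly convex on its whole Dikin ellipsoid, with an absolute constant. No larger radius has this property, and the value of $\mu$ in \eqref{eq:old} is never sharp (Section \ref{sec:hess}).
\item We obtain exact worst-case bounds for inexact Newton steps, and for the steps of Abernethy and Hazan \cite{AH}, which use the Hessian at the minimizer. We also bound the decrement after a full Newton step by an absolute constant (Section \ref{sec:newton}).
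\end{enumerate}
Section \ref{sec:ipm} applies the exact bounds to a short step interior point method. Two examples and one proof are given in the appendices.

\section{Preliminaries}\label{sec:prelim}
Let $f$ be twice continuously differentiable on an open convex set $D_f\subseteq\mathbb R^n$, with gradient $g$ and positive definite Hessian $H$. As in \cite{Ren,dKGT}, we write
\[
\langle u,v\rangle_x=\langle u,H(x)v\rangle,\qquad \|u\|_x=\langle u,u\rangle_x^{1/2},\qquad g_x(y)=H(x)^{-1}g(y).
\]
The Newton decrement is $\lambda(x)=\|g_x(x)\|_x$. We put $B_x(x,\delta)=\{y:\|y-x\|_x<\delta\}$, and call $B_x(x,1)$ the Dikin ellipsoid at $x$.

\begin{definition}[Renegar \cite{Ren}]
The function $f$ is self-concordant if, for each $x\in D_f$, one has $B_x(x,1)\subseteq D_f$ and
\begin{equation}\label{eq:sc}
1-\|y-x\|_x\le\frac{\|v\|_y}{\|v\|_x}\le\frac1{1-\|y-x\|_x}\qquad\forall y\in B_x(x,1),\ v\ne0.
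\end{equation}
\end{definition}

This class contains the nondegenerate standard self-concordant functions of \cite{Nes}. By \eqref{eq:sc}, the map $t\mapsto H(x+tu)$ is locally Lipschitz, and for almost all $t$
\begin{equation}\label{eq:dH}
\pm\frac{d}{dt}H(x+tu)\preceq2\|u\|_{x+tu}\,H(x+tu).
\end{equation}
In particular, $t\mapsto1/\|u\|_{x+tu}$ is $1$-Lipschitz for $u\neq0$.

Put $\omega(t)=t-\ln(1+t)$ and $\omega_*(t)=-t-\ln(1-t)$. For $x,y\in D_f$ and $r=\|y-x\|_x$, integration gives the standard bounds
\begin{gather}
\omega(r)\le f(y)-f(x)-\langle g(x),y-x\rangle\le\omega_*(r),\label{eq:val}\\
\langle g(y)-g(x),y-x\rangle\ge\frac{r^2}{1+r},\label{eq:mono}
\end{gather}
where only the upper bound in \eqref{eq:val} requires $r<1$.

Self-concordance is preserved by adding an affine function, by restricting to an affine subspace, and by multiplying by a constant greater than one. We need two further classical results.

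\begin{theorem}[{\cite[\S2.4]{NN}, \cite[\S3.3]{Ren}}]\label{thm:conj}
If $f$ is self-concordant, then its Fenchel conjugate $f^*$ is self-concordant with domain $g(D_f)$. At the point $g(x)$, it has gradient $x$ and Hessian $H(x)^{-1}$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.2.4]{Ren}}]\label{thm:classical}
If $f$ is self-concordant and $\lambda=\lambda(x)<1$, then $\lambda(x-g_x(x))\le\lambda^2/(1-\lambda)^2$.
\end{theorem}

\section{A sharp gradient inequality}\label{sec:grad}
Our first inequality holds for all pairs of points, and keeps its form under conjugation.

\begin{theorem}\label{thm:grad}
Let $f$ be self-concordant and $x,y\in D_f$. Put $a=y-x$ and $b=g_x(y)-g_x(x)$. Then
\begin{equation}\label{eq:main}
\|b-a\|_x\le\|a\|_x\,\|b\|_x .
\end{equation}
\end{theorem}

\begin{proof}
Let $r=\|y-x\|_x$. The case $r=0$ is trivial, and the main case is $0<r<1$. There we fix $y$, move the base point from $y$ to $x$, and show that the slack in \eqref{eq:main} never returns to zero.

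\emph{Step 1: scaling.} Let $1<c<1/r$. Inequality \eqref{eq:main} for $c^2f$ reads $\|b-a\|_x\le c\|a\|_x\|b\|_x$ in the norm of $f$, and we may let $c\downarrow1$ afterwards. We may therefore assume that \eqref{eq:dH} holds with $2\theta$ in place of $2$, for some $\theta<1$.

\emph{Step 2: a differential inequality.} For $t\in(0,1]$, put
\[
x_t=y+t(x-y),\qquad a=y-x_t,\qquad b=H(x_t)^{-1}\bigl(g(y)-g(x_t)\bigr).
\]
In Steps 2--4, all inner products and norms are taken at $x_t$. Define
\[
A=\|a\|^2,\quad B=\|b\|^2,\quad P=\langle a,b\rangle,\quad Q=AB-\|b-a\|^2=AB-A-B+2P.
\]
We must show that $Q(1)\ge0$. By \eqref{eq:sc}, $\sqrt A\le tr/(1-(1-t)r)<1$.

For almost all $t$, define the self-adjoint operator $U$ by $t\frac d{dt}H(x_t)=-2H(x_t)U$. Then $\|U\|\le\theta\sqrt A$, and
\[
tA'=2A-2\langle a,Ua\rangle,\qquad tB'=2P+2\langle b,Ub\rangle,\qquad tP'=A+P.
\]
Let $M$ be the self-adjoint operator $v\mapsto(1-A)\langle b,v\rangle b-(1-B)\langle a,v\rangle a$, and let $\|M\|_1$ be the sum of the absolute values of its eigenvalues. We obtain
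\begin{equation}\label{eq:dQ}
tQ'=2A(B+P)-2\tr(UM)\ \ge\ 2\sqrt A\,\Bigl(\sqrt A\,(B+P)-\theta\|M\|_1\Bigr).
\end{equation}

\emph{Step 3: the zeros of $Q$.} Suppose that $Q=0$. Then $2P=A+B(1-A)\ge A>0$. We claim that
\begin{equation}\label{eq:M}
\|M\|_1\le\sqrt A\,(B+P).
\end{equation}
The operator $M$ has at most two nonzero eigenvalues $m_1,m_2$, and
\[
m_1+m_2=B-A,\qquad m_1m_2=-(1-A)(1-B)(AB-P^2).
\]
Moreover, $\|M\|_1=\max\{|m_1-m_2|,|m_1+m_2|\}$.

From $Q=0$ we have $A+B=2P+AB$ and $(1-A)(1-B)=1-2P$. Hence $(m_1-m_2)^2=A^2B^2-4ABP+8P^3$, and
\[
A(B+P)^2-(m_1-m_2)^2=(AB-P^2)(8P-A)\ge0.
\]
Next, write $\alpha=\sqrt A$ and $\beta=\sqrt B$. Substituting $2P=A+B-AB$ gives
\begin{align*}
2\alpha(B+P)-2(B-A)&=(2+\alpha)\bigl(\alpha^2-\beta^2(1-\alpha)^2\bigr),\\
2\alpha(B+P)+2(B-A)&=(2-\alpha)\bigl(\beta^2(1+\alpha)^2-\alpha^2\bigr).
\end{align*}
Both expressions are nonnegative, because $\alpha<1$ and $|\beta-\alpha|\le\|b-a\|=\alpha\beta$. This proves \eqref{eq:M}.

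\emph{Step 4: conclusion for $r<1$.} One has $b-a=\int_0^1\bigl(H(x_t)^{-1}H(x_t+sa)-I\bigr)a\,ds$. As $t\downarrow0$, the operator under the integral has norm at most $(2\theta+o(1))s\sqrt A$, uniformly in $s$. Thus $\|b-a\|\le(\theta+o(1))A$ and $B/A\to1$, so that $Q>0$ for small $t$.

Suppose that $Q$ has a first zero $t_0\in(0,1]$. The right-hand side of \eqref{eq:dQ} is continuous in $t$, and it is positive at $t_0$ by \eqref{eq:M}. As $Q$ is locally Lipschitz, it is strictly increasing near $t_0$. This contradicts $Q>0$ on $(0,t_0)$. Hence $Q(1)>0$.

\emph{Step 5: the case $r\ge1$.} We return to the base point $x$. If $\|b\|_x<1$, apply the case just proved to $f^*$ and the points $g(x),g(y)$. By Theorem \ref{thm:conj}, this exchanges the roles of $a$ and $b$, and gives \eqref{eq:main}. If $\|b\|_x\ge1$, then $P\ge1/2$ by \eqref{eq:mono}, and so $Q=(A-1)(B-1)+2P-1\ge0$.
\end{proof}

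\begin{corollary}\label{cor:ball}
In the notation of Theorem \ref{thm:grad}, suppose that $r=\|a\|_x<1$. Then \eqref{eq:coco} holds for the inner product $\langle\cdot,\cdot\rangle_x$ and the gradient $g_x$, with $\mu=1/(1+r)$ and $L=1/(1-r)$. Equivalently,
\begin{equation}\label{eq:ball}
\Bigl\|b-\frac a{1-r^2}\Bigr\|_x\le\frac{r^2}{1-r^2}.
\end{equation}
If instead $\|b\|_x<1$, then \eqref{eq:ball} holds with $a$ and $b$ exchanged and $r=\|b\|_x$.
\end{corollary}

\begin{proof}
After expanding the squares, each of \eqref{eq:coco}, \eqref{eq:main} and \eqref{eq:ball} becomes $2\langle a,b\rangle_x\ge r^2+(1-r^2)\|b\|_x^2$. The last claim follows from the symmetry of \eqref{eq:main}.
\end{proof}

For $f=\omega_*$, $x=0$ and $y=\pm r$, one has $b=a/(1\mp r)$. Thus neither $\mu$ nor $L$ can be improved.

\section{Strong convexity on the Dikin ellipsoid}\label{sec:hess}
We now turn to the ball as a whole. The best strong convexity constant at radius $\delta>0$ is
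\[
\bar\mu(\delta)=\inf\Bigl\{\frac{\|v\|_y^2}{\|v\|_x^2}\ :\ f\text{ self-concordant},\ x\in D_f,\ y\in D_f\cap B_x(x,\delta),\ v\ne0\Bigr\},
\]
where the dimension is arbitrary. The function $\omega$ shows that $\bar\mu(\delta)\le(1+\delta)^{-2}$.

\begin{theorem}\label{thm:hess}
\begin{itemize}
\item[(a)] If $f$ is self-concordant, $x\in D_f$ and $y\in B_x(x,1)$, then
\[
H(y)\succeq\tfrac1{100}H(x)\qquad\text{and}\qquad\|g_y(y)-g_y(x)\|_y\le7.
\]
In particular, $\bar\mu(\delta)\ge1/100$ for all $\delta\le1$.
\item[(b)] One has $\bar\mu(\delta)=0$ for all $\delta>1$.
\item[(c)] One has $\bar\mu(\delta)>(1-\delta)^2$ for all $\delta\in(0,1)$.
\end{itemize}
\end{theorem}

Part (a) does not follow from \eqref{eq:dH} on the segment $[x,y]$; see Example \ref{ex:segment}. We use a third point $z$, and compare a lower bound on $f(z)$ based at $x$ with an upper bound based at $y$. This device is familiar from smooth convex functions on $\mathbb R^n$ \cite[Theorem 2.1.5]{Nes}. With \eqref{eq:val} alone, it bounds $\|v\|_x/\|v\|_y$ by a quantity that grows like $\ln\frac1{1-r}$. The next lemma identifies this logarithm in both bounds, so that it cancels.

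For the rest of this section, fix a self-concordant $f$ and $x\in D_f$, and let
\[
h(z)=f(z)-f(x)-\langle g(x),z-x\rangle.
\]

\begin{lemma}\label{lem:line}
Let $z\in D_f\setminus\{x\}$ and $\rho=\|z-x\|_x$. Then
\begin{align}
h(z)&\ge\rho-\ln\rho+\ln\|z-x\|_z-2,\label{eq:low}\\
h(z)&\le\rho-\ln\rho+\ln\|z-x\|_z\qquad\text{if }\rho<1.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Put $u=(z-x)/\rho$ and $\sigma(t)=1/\|u\|_{x+tu}$. Then $h(z)=\int_0^\rho(\rho-t)\sigma(t)^{-2}dt$. The function $\sigma$ is $1$-Lipschitz, with $\sigma(0)=1$ and $\sigma(\rho)=s:=\rho/\|z-x\|_z$. In particular, $|s-1|\le\rho$.

First, $\sigma(t)\le\min\{1+t,\ s+\rho-t\}$. The two branches meet within $[0,\rho]$, at height $p=(1+s+\rho)/2$. Integrating over each branch gives
\[
h(z)\ge\Bigl[(1+\rho)\Bigl(1-\frac1p\Bigr)-\ln p\Bigr]+\Bigl[\ln\frac ps-1+\frac sp\Bigr]=\rho-\ln s-\frac{1+\rho-s}p.
\]
The last fraction is less than $2$, which proves \eqref{eq:low}.

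Second, $\sigma(t)\ge\max\{1-t,\ s-\rho+t\}$. These branches meet within $[0,\rho]$, at height $q=(1+s-\rho)/2$, which is positive if $\rho<1$. In that case
\[
h(z)\le\Bigl[-\ln q-(1-\rho)\Bigl(\frac1q-1\Bigr)\Bigr]+\Bigl[\frac sq-1-\ln\frac sq\Bigr]=-\rho-\ln s+\frac{s-1+\rho}q.
\]
The last fraction is at most $2\rho$, since $s\le1+\rho$. This proves \eqref{eq:up}.
\end{proof}

\begin{lemma}\label{lem:key}
If $y\in B_x(x,1)$ and $\|v\|_y=3/4$, then
\[
\omega(\|y+v-x\|_x)\le5.07+\langle g(y)-g(x),v\rangle.
\]
\end{lemma}

\begin{proof}
The point $z=y+v$ lies in $D_f$. Put $\rho=\|z-x\|_x$ and $\ell=\langle g(y)-g(x),v\rangle$. Since $\omega_*(3/4)<0.637$, the upper bound in \eqref{eq:val}, based at $y$, gives
\begin{equation}\label{eq:hz}
h(z)\le h(y)+\ell+0.637.
\end{equation}
If $h(y)\le4$, the claim follows from $\omega(\rho)\le h(z)$.

Suppose that $h(y)>4$, and put $r=\|y-x\|_x$ and $m=\|y-x\|_y$. As $\omega_*(0.99)<4$, we have $0.99<r<1$, and hence $r-\ln r<1.001$. By \eqref{eq:up},
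\begin{equation}\label{eq:hy}
h(y)\le1.001+\ln m.
\end{equation}
It follows that $m>e^{2.999}>20$. Now \eqref{eq:sc}, based at $y$, yields
\[
\|z-x\|_z\ge\tfrac14\|z-x\|_y\ge\tfrac14\bigl(m-\tfrac34\bigr)\ge\tfrac{77}{320}\,m.
\]
In particular $z\ne x$. Since $\ln(320/77)<1.425$ and $\rho-\ln\rho\ge\omega(\rho)$, inequality \eqref{eq:low} gives
\[
h(z)\ge\omega(\rho)+\ln m-3.425.
\]
When this is combined with \eqref{eq:hz} and \eqref{eq:hy}, the terms $\ln m$ cancel, and $\omega(\rho)\le5.063+\ell$ remains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hess}]
Let $\|v\|_y=3/4$, and average Lemma \ref{lem:key} over $v$ and $-v$. The mean of the two numbers $\|y\pm v-x\|_x$ is at least $\|v\|_x$, and $\omega$ is convex and increasing on $[0,\infty)$. Hence $\omega(\|v\|_x)\le5.07<\omega(7.2)$, and so
\begin{equation}\label{eq:v}
\|v\|_x\le7.2=9.6\,\|v\|_y.
\end{equation}
This is the Hessian bound in (a). Lemma \ref{lem:key} also gives $\langle g(y)-g(x),v\rangle\ge-5.07$ for all such $v$. Therefore $\|g_y(y)-g_y(x)\|_y\le\frac43\cdot5.07<7$.

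Part (b) follows from Example \ref{ex:triangle}, and part (c) is proved in Appendix \ref{app:strict}.
\end{proof}

By conjugation, we obtain bounds at the minimizer that do not deteriorate as the decrement tends to one.

\begin{corollary}
If $f$ is self-concordant and $\lambda(x)<1$, then $f$ has a minimizer $x_*$, and
\[
H(x_*)\preceq100\,H(x),\qquad\|x-x_*\|_{x_*}\le7.
\]
\end{corollary}

\begin{proof}
The origin lies in the Dikin ellipsoid of $f^*$ at $g(x)$, and hence in $g(D_f)$. Apply Theorem \ref{thm:hess}(a) to $f^*$ and the points $g(x)$ and $0$.
\end{proof}

\section{Implications for Newton's method}\label{sec:newton}
\subsection{Exact worst-case bounds for inexact steps}
Let $f$ be self-concordant with minimizer $x_*$, and let $x_0\in D_f\setminus\{x_*\}$. Fix $\hat x\in\{x_0,x_*\}$. In this subsection, norms and inner products are taken at $\hat x$. For $\gamma>0$ and $\varepsilon\in[0,1)$, consider the step
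\begin{equation}\label{eq:step}
x_1=x_0-\gamma d,\qquad\|d-p\|\le\varepsilon\|p\|,\qquad p=g_{\hat x}(x_0).
\end{equation}
The choice $\hat x=x_0$ gives an inexact Newton step, and $\hat x=x_*$ gives an inexact Abernethy--Hazan step. These are the settings of \cite[Corollaries 6.1 and 6.3]{dKGT}. Put $r=\|x_0-x_*\|$, $\lambda=\|p\|$, and
\[
\gamma_-(r)=\frac{(1+r)(1-r-\varepsilon)}{1-\varepsilon},\qquad\gamma_+(r)=\frac{(1-r)(1+r+\varepsilon)}{1+\varepsilon}.
\]

\begin{theorem}\label{thm:pep}
The step \eqref{eq:step} satisfies the following bounds.
\begin{itemize}
\item[(a)] If $\lambda<1$, then
\[
\|x_1-x_*\|\le\lambda\max\Bigl\{\frac1{1-\lambda}-(1-\varepsilon)\gamma,\ (1+\varepsilon)\gamma-\frac1{1+\lambda}\Bigr\}.
\]
\item[(b)] If $r<1$, then
\[
\frac{\|x_1-x_*\|}{r}\le
\begin{cases}
1-\dfrac{(1-\varepsilon)\gamma}{1+r}&\text{if }\gamma\le\gamma_-(r),\\[2ex]
\dfrac{(1+\varepsilon)\gamma}{1-r}-1&\text{if }\gamma\ge\gamma_+(r).
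\end{cases}
\]
\item[(c)] If $\hat x=x_0$, $\varepsilon=0$, $\lambda<1$ and $\gamma\lambda<1$, then
\[
\|g_{x_0}(x_1)\|\le\lambda\max\Bigl\{1-\frac\gamma{1+\gamma\lambda},\ \frac\gamma{1-\gamma\lambda}-1\Bigr\}.
\]
\end{itemize}
Each bound is attained, in every dimension and for all admissible values of its parameters.
\end{theorem}

\begin{proof}
Let $e=x_0-x_*$. For both choices of $\hat x$, Theorem \ref{thm:grad} gives
\begin{equation}\label{eq:pe}
\|p-e\|\le r\lambda.
\end{equation}

(a) By Corollary \ref{cor:ball}, $\|e-p/(1-\lambda^2)\|\le\lambda^2/(1-\lambda^2)$. Hence
\[
\|e-\gamma d\|\le\frac{\lambda^2}{1-\lambda^2}+\lambda\Bigl|\frac1{1-\lambda^2}-\gamma\Bigr|+\gamma\varepsilon\lambda,
\]
and the right-hand side equals the stated bound.

(b) Put $s=\lambda/r$, $s_\pm=1/(1\mp r)$ and $\gamma_0=1-r^2$. Note that $\gamma_-\le\gamma_+\le\gamma_0$. From \eqref{eq:pe} we get $s\in[s_-,s_+]$ and $2\langle e,p\rangle\ge r^2+\gamma_0\lambda^2$. Therefore
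\[
\frac{\|e-\gamma d\|}r\le\Phi(s):=\sqrt{1-\gamma-\gamma(\gamma_0-\gamma)s^2}+\gamma\varepsilon s.
\]
At $s=s_\pm$ the square root equals $|1-\gamma s_\pm|$. If $\gamma>\gamma_0$, then $\Phi$ is increasing and $\gamma s_+>1$, which gives the claim. If $\gamma\le\gamma_0$, then $\Phi$ is concave on $[s_-,s_+]$, and
\[
\Phi'(s_\pm)=\gamma\Bigl(\varepsilon-\frac{1\pm r-\gamma s_\pm}{|1-\gamma s_\pm|}\Bigr)\qquad\text{if }\gamma s_\pm\ne1.
\]
For $\gamma\le\gamma_-$ one has $\gamma s_-<1$ and $\Phi'(s_-)\le0$, so the maximum is $\Phi(s_-)$. For $\gamma\ge\gamma_+$ one has $\gamma s_+>1$ and $\Phi'(s_+)\ge0$, so the maximum is $\Phi(s_+)$. These are the stated values.

(c) Apply \eqref{eq:ball} with $a=-\gamma p$ and $b=g_{x_0}(x_1)-p$. This gives
\[
\|g_{x_0}(x_1)\|\le\lambda\Bigl|1-\frac\gamma{1-\gamma^2\lambda^2}\Bigr|+\frac{\gamma^2\lambda^2}{1-\gamma^2\lambda^2},
\]
which is the stated bound.

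For tightness it suffices to take $n=1$, since one may add a quadratic in the other variables. If $\hat x=x_*$, let $f=\omega_*$, so that $x_*=0$ and $p=e/(1-e)$. If $\hat x=x_0$, let $x_0=0$ and $f(t)=\omega_*(t)+pt$ with $p<1$, so that $p=e/(1+e)$. In either case, the two signs of $e$ give $p=e/(1\mp r)$, or equivalently $e=p/(1\pm\lambda)$. With $d=(1\pm\varepsilon)p$, these examples realize both expressions in (a) and in (b). For (c), the second family has $g(x_1)=p\bigl(1-\gamma/(1+\gamma p)\bigr)$, and we take $p=\pm\lambda$.
\end{proof}

Part (b) leaves out an interval of step sizes of length $2r\varepsilon(r+\varepsilon)/(1-\varepsilon^2)$, which is empty if $\varepsilon=0$. We do not determine the exact worst-case ratio inside it. It is at most $r+\varepsilon$ by convexity in $\gamma$, and at least $(r+\varepsilon)/(1+r\varepsilon)$ by the examples above.

\begin{corollary}\label{cor:rate}
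If $r\le R<1-\varepsilon$ and $\gamma=\gamma_-(R)$, then $\|x_1-x_*\|\le(R+\varepsilon)\,r$.
\end{corollary}

\begin{proof}
The function $\gamma_-$ is decreasing, so the first case of Theorem \ref{thm:pep}(b) applies. The ratio there is at most $1-(1-\varepsilon)\gamma/(1+R)=R+\varepsilon$.
\end{proof}

We add three remarks on these bounds.
\begin{enumerate}
\item The rate in \cite{dKGT} is $\frac{1-\kappa}{1+\kappa}+\varepsilon$ with $\kappa=(1-2r)^4$, for $r<1/2$. At $r=1/8$ and $\varepsilon=1/6$ it equals $0.686$, whereas $r+\varepsilon<0.292$. For such small $r$, most of this gain is already available from the integrated Hessian estimate mentioned in the introduction. Theorem \ref{thm:grad} is what makes the bounds exact.
\item For $\varepsilon=0$ and $\gamma=1-r^2$, one has $\|x_1-x_*\|\le r^2$ for every $r<1$. If $\hat x=x_*$, the norm is the same at every iteration. From any start with $r\le R<1$, the step sizes $\gamma_k=1-R^{2^{k+1}}$ therefore give $\|x_k-x_*\|\le R^{2^k}$.
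\item Given $g(x_0)$ and $H(x_0)$ with $\lambda(x_0)=\lambda<1$, the minimizer lies in the $\|\cdot\|_{x_0}$-ball with centre $x_0-g_{x_0}(x_0)/(1-\lambda^2)$ and radius $\lambda^2/(1-\lambda^2)$. Both ends of a diameter are possible minimizers. Among all rules that use these data, the best one for the distance to $x_*$ is thus a Newton step \emph{longer} than the full step.
\end{enumerate}

\subsection{The decrement after a full step}
Lemma \ref{lem:key} removes the pole from Theorem \ref{thm:classical}.

\begin{theorem}\label{thm:nopole}
Let $f$ be self-concordant, $\lambda=\lambda(x)<1$ and $y=x-g_x(x)$. Then
\[
\lambda(y)\le\min\Bigl\{\frac{\lambda^2}{(1-\lambda)^2},\ 9\Bigr\}\le16\lambda^2.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:classical}, it suffices to show that $\lambda(y)\le9$ when $\lambda\ge3/4$ and $\lambda(y)>0$. Put $v=-\frac34g_y(y)/\lambda(y)$ and $\rho=\|y+v-x\|_x$. Then $\rho\le8.2$ by \eqref{eq:v}. Since $g_x(x)=x-y$,
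\[
\langle g(y)-g(x),v\rangle=-\tfrac34\lambda(y)+\langle y-x,\,y+v-x\rangle_x-\lambda^2\le-\tfrac34\lambda(y)+\rho-\tfrac9{16}.
\]
Lemma \ref{lem:key} now gives $\frac34\lambda(y)\le5.07-\frac9{16}+\ln(1+\rho)$. As $\ln9.2<2.22$, the right-hand side is less than $6.75$.
\end{proof}

The worst case for univariate functions is $4-\lambda^2-4\sqrt{1-\lambda^2}$ \cite[\S2]{Hil}, so the constant $9$ cannot be replaced by one below $3$. If the threshold $1$ for $\lambda$ is increased, no constant works, even when $D_f=\mathbb R^2$; see Example \ref{ex:triangle}.

\section{A short step interior point method with inexact directions}\label{sec:ipm}
Let $\mathcal K$ be a convex body, and let $F$ be a $\vartheta$-self-concordant barrier for it. That is, $F$ is self-concordant on the interior of $\mathcal K$, and its decrement is at most $\sqrt\vartheta$ everywhere, with $\vartheta\ge1$. To minimize $\langle c,\cdot\rangle$ over $\mathcal K$, put $f_\eta=\eta\langle c,\cdot\rangle+F$ for $\eta>0$, and denote its minimizer by $x(\eta)$.

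Variant B of the method in \cite[\S7]{dKGT} obtains $x_{k+1}$ from $x_k$ by the step \eqref{eq:step} for $f_{\eta_k}$, with $\hat x=x(\eta_k)$. It then sets $\eta_{k+1}=(1+\alpha/\sqrt\vartheta)\eta_k$. The analysis there takes $\varepsilon\le1/6$ and $\alpha=1/32$. Corollary \ref{cor:rate} gives parameters for every $\varepsilon<1$, with $\alpha$ more than three times as large when $\varepsilon\le1/6$.

\begin{theorem}
Let $\varepsilon\in[0,1)$, $R=\frac25(1-\varepsilon)$, $\gamma=\gamma_-(R)$ and $\alpha=\frac17(1-\varepsilon)^2$. If $\|x_k-x(\eta_k)\|_{x(\eta_k)}\le R$ holds for $k=0$, then it holds for all $k$, and
\[
\langle c,x_k\rangle-\min_{x\in\mathcal K}\langle c,x\rangle\le\frac{7\vartheta}{5\eta_0}\Bigl(1+\frac\alpha{\sqrt\vartheta}\Bigr)^{-k}.
\]
\end{theorem}

\begin{proof}
The gradient of $F$ at $x(\eta_k)$ is $-\eta_kc$. Hence the decrement of $f_{\eta_{k+1}}$ at $x(\eta_k)$ is at most $\alpha$. By \eqref{eq:pe},
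\[
\rho:=\|x(\eta_{k+1})-x(\eta_k)\|_{x(\eta_k)}\le\frac\alpha{1-\alpha}\le\frac{(1-\varepsilon)^2}6.
\]
If the proximity condition holds for $k$, then Corollary \ref{cor:rate} and \eqref{eq:sc} give
\[
\|x_{k+1}-x(\eta_{k+1})\|_{x(\eta_{k+1})}\le\frac{R(R+\varepsilon)+\rho}{1-\rho}.
\]
This is at most $R$, because $\rho(1+R)\le\frac7{30}(1-\varepsilon)^2\le\frac6{25}(1-\varepsilon)^2=R(1-\varepsilon-R)$.

Finally, the objective gap at $x(\eta_k)$ is at most $\vartheta/\eta_k$ \cite[\S2.4]{Ren}, and $\langle c,x_k-x(\eta_k)\rangle\le R\sqrt\vartheta/\eta_k\le\frac25\vartheta/\eta_k$.
\end{proof}

\section{Concluding remarks}
The two forms of the question have different answers. For pairs of points that include the centre, the optimal constants are those of the logarithm, and the segment between the points suffices to prove this. For the whole ellipsoid, points off the segment force the Hessian to be larger than the definition suggests.

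We do not claim that the constants $1/100$, $7$ and $9$ are optimal. In particular, we only know that $1/100\le\bar\mu(1)\le1/4$, and Theorem \ref{thm:hess}(c) gives no explicit margin for small $\delta$. It would also be of interest to know for which $\lambda$ the bounds of \cite{Hil} are attained by functions that tend to infinity at the boundary of their domain.

\appendix
\section{Examples for Theorems \ref{thm:hess} and \ref{thm:nopole}}

\begin{example}[The radius one is maximal]\label{ex:triangle}
Fix $\eta>0$, and let $T\to\infty$. Consider the following self-concordant function on a triangle:
\[
F(t,s)=-\ln t-\ln(T-t-s)-\ln(T-t+s)-\eta t.
\]
On the axis $s=0$,
\[
\nabla F=\Bigl(\frac2{T-t}-\frac1t-\eta,\ 0\Bigr),\qquad\nabla^2F=\diag\Bigl(\frac1{t^2}+\frac2{(T-t)^2},\ \frac2{(T-t)^2}\Bigr).
\]
The minimizer of $F$ is a point $(t_*,0)$ with $T-t_*\le2/\eta$.

The conjugate $f=F^*$ is self-concordant on $\mathbb R^2$. Let $x=\nabla F(1,0)$ and $y=0$, so that $g(x)=(1,0)$ and $g(y)=(t_*,0)$. With $v=(0,1)$, Theorem \ref{thm:conj} gives
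\[
\|y-x\|_x\to1+\eta,\qquad\frac{\|v\|_y}{\|v\|_x}=\frac{T-t_*}{T-1}\to0.
\]
Since $\eta$ is arbitrary, this proves Theorem \ref{thm:hess}(b).

Now subtract from $f$ the linear function with gradient $g(x)+H(x)(y-x)=(2+\eta+o(1),0)$. Then $y$ becomes the Newton iterate of $x$, and $\lambda(x)\to1+\eta$. On the other hand, $\lambda(y)\ge(t_*-O(1))\,\eta/\sqrt2\to\infty$.
\end{example}

\begin{example}[The segment does not suffice]\label{ex:segment}
Let $c\in(0,1]$ and $u=(c,\sqrt{1-c^2})$. Let $w$ solve
\[
w'=-\sqrt{c^2+(1-c^2)w^4},\qquad w(0)=1.
\]
Then $1-t\le w(t)\le1-ct$ on $[0,1)$. The matrices $K(t)=\diag(w^{-2},w^2)$ satisfy
\[
K'=2\langle u,Ku\rangle^{1/2}K\diag(1,-1).
\]
They therefore obey \eqref{eq:dH} as candidate Hessians at the points $tu$. They are also feasible in the control problem of \cite[\S3]{Hil}, whose admissible controls include all reflections of the plane.

For $c=1$, the smallest eigenvalue of $K(t)$ is exactly $(1-t)^2$.

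For $c=\lambda<1$, take the initial gradient $-\lambda u$, so that the Newton step ends at $\lambda u$. The gradient there is $\int_0^\lambda(K-I)u\,dt$. Its second coordinate has absolute value
\[
\sqrt{1-\lambda^2}\int_0^\lambda(1-w^2)\,dt\ge\tfrac12\lambda^3\sqrt{1-\lambda^2}.
\]
Since $w(\lambda)\le1-\lambda^2$, the new decrement is at least $\lambda^3/(2\sqrt{1-\lambda^2})$. This tends to infinity as $\lambda\uparrow1$.
\end{example}

\section{Proof of Theorem \ref{thm:hess}(c)}\label{app:strict}
Suppose that $\bar\mu(\delta)=(1-\delta)^2$ for some $\delta\in(0,1)$, and take a minimizing sequence $(f_j,x_j,y_j,v_j)$. We may assume that $n=2$, by restricting to a plane or by adding a quadratic in a new variable. Let $e_1=(1,0)$. After a change of coordinates and the subtraction of an affine function, we have
\[
x_j=0,\quad f_j(0)=0,\quad g_j(0)=0,\quad H_j(0)=I,\quad y_j=r_je_1,\quad\|v_j\|_0=1,
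\]
with $0\le r_j<\delta$ and $\|v_j\|_{y_j}\to1-\delta$. Here local norms refer to $f_j$. By \eqref{eq:sc}, $r_j\to\delta$.

\subsubsection*{The limit along the segment}
Fix $t\in(0,\delta)$, and put $m_j=\|e_1\|_{te_1}$ and $n_j=\|v_j\|_{te_1}$. By \eqref{eq:sc}, $m_j\le1/(1-t)$ and $n_j\ge1-t$. For large $j$, the same inequality based at $te_1$ gives
\[
\|v_j\|_{y_j}\ge\bigl(1-(r_j-t)m_j\bigr)\,n_j\ge\frac{1-r_j}{1-t}\cdot(1-t).
\]
Both ends tend to $1-\delta>0$, so $m_j\to1/(1-t)$ and $n_j\to1-t$. The spectrum of $H_j(te_1)$ lies in $[(1-t)^2,(1-t)^{-2}]$. It follows that
\[
H_j(te_1)\to\diag\bigl((1-t)^{-2},(1-t)^2\bigr).
\]
This holds for every $t\in(0,\delta)$. By bounded convergence,
\[
g_j(te_1)\to\frac t{1-t}\,e_1,\qquad f_j(te_1)\to\omega_*(t).
\]

\subsubsection*{A point off the segment}
Put
\[
w=1-t,\qquad\rho=\frac{2t}{1+w^2},\qquad q=w\rho<1,\qquad z=\rho\,\Bigl(\frac12,\frac{\sqrt3}2\Bigr).
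\]
The first coordinate of $z-te_1$ is $-wq/2$. Hence $\|z-te_1\|_{te_1}\to q$ and $\langle g_j(te_1),z-te_1\rangle\to-tq/2$. In particular, $z\in D_{f_j}$ for large $j$.

We use \eqref{eq:val} to bound $f_j(z)$ from below with base point $0$, and from above with base point $te_1$. In the limit,
\[
\Delta(t):=\omega(\rho)-\omega_*(t)+\frac{tq}2-\omega_*(q)\le0\qquad\forall t\in(0,\delta).
\]
Substituting the values of $\rho$ and $q$ gives
\[
\Delta(t)=\frac{3(1-w^2)}{1+w^2}+\ln\frac{w(1-2w+3w^2)}{3-2w+w^2}.
\]
Thus $\Delta(0)=0$, and
\[
\Delta'(t)=\frac{3(1-w)^4\,(6w^2-1-w^4)}{w(1+w^2)^2(1-2w+3w^2)(3-2w+w^2)}.
\]
This derivative is positive for small $t>0$. Hence $\Delta(t)>0$ for such $t$, a contradiction. \qed

\end{document}
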